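\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HH}{\mathbb H}
\newcommand{\cI}{\mathcal I}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title[Optimal rate for columns with different correlations]{On the optimal convergence rate for the spectral distribution of data matrices whose columns have different correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y_n$ be a $p\times n$ matrix, with $p$ comparable to $n$, whose independent columns are linear images of vectors with independent standardized entries. The column covariance matrices have norm at most one and are otherwise unrestricted. Let $A_n$ be nonrandom and nonnegative definite, with $\|A_n\|\le L$ and $1\le L\le\sqrt n$. Under bounded fourth moments, we show that the worst-case expected Wasserstein distance between the spectral distribution of $\frac1nY_nY_n^*+A_n$ and its deterministic equivalent is of order $L^{1/3}n^{-2/3}$, up to a factor $\log^2n$. The lower bound holds for every entry distribution with a finite fourth moment, including the Gaussian. For entries with tail index $q\in(2,4)$, the same construction gives a polynomially slower rate.
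\end{abstract}

\maketitle

\section{Introduction and motivation}

In many data sets each observation has its own covariance matrix, as do the channel vectors of different users in a wireless system. When the dimension is comparable to the sample size, the spectrum of the sample covariance matrix is approximated by solving a system of deterministic equations. This approximation is used at finite sample sizes, so one would like to know how large its error can be. We begin with the necessary definitions.

\begin{definition}
For a $p\times p$ Hermitian matrix $S$, let $F^S(x)$ be the fraction of its eigenvalues that are at most $x$. The Stieltjes transform of a distribution $F$ is $m_F(z)=\int(x-z)^{-1}dF(x)$, $z\in\mathbb C^+$. The Wasserstein distance is
$$W_1(F,F')=\int|F(x)-F'(x)|\,dx=\sup_{\phi\ 1\text{-Lipschitz}}\int\phi\,d(F-F').$$
\end{definition}

\begin{definition}[DCM]\label{def}
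Fix $c,\mu\ge1$. We say that $S_n=\frac1n\sum_{k=1}^ny_ky_k^*+A_n$ follows the different correlation model (DCM) if
\begin{itemize}
\item[(a)] the $x_{jk}$ are independent real or complex variables with $\E x_{jk}=0$, $\E|x_{jk}|^2=1$ and $\E|x_{jk}|^4\le\mu$;
\item[(b)] $y_k=B_kx_k$, where $x_k=(x_{1k},\dots,x_{m_kk})'$, the $m_k$ are arbitrary, $B_k$ is a nonrandom $p\times m_k$ matrix, and $\Sigma_k=B_kB_k^*$ satisfies $\|\Sigma_k\|\le1$;
\item[(c)] $A_n$ is a nonrandom nonnegative definite Hermitian matrix;
\item[(d)] $n\ge2$ and $c^{-1}\le p/n\le c$.
\end{itemize}
Its deterministic equivalent $F_n^0$ is the distribution with Stieltjes transform $p^{-1}\tr M(z)$, where
\begin{equation}\label{sys}
M(z)=\Big(A_n+\frac1n\sum_{k=1}^n\frac{\Sigma_k}{1+e_{nk}(z)}-zI\Big)^{-1},\qquad e_{nk}(z)=\frac1n\tr\Sigma_kM(z).
\end{equation}
\end{definition}

For $z\in\mathbb C^+$, the system has exactly one solution with $\Im e_{nk}>0$ whenever $\Sigma_k\ne0$; a proof is included in Section \ref{step1}. It was introduced by \citet{WCDS}, who showed under eight moments that $m_{F^{S_n}}(z)-m_{F_n^0}(z)\to0$ almost surely. \citet{Yin} reduced the requirement to four moments, for i.i.d.\ $x_{jk}$ and $m_k=O(n)$. Neither theorem gives a rate. The closest quantitative result is due to \citet{Lou}. It gives an error of order $1/n$ for the Stieltjes transform when $z$ stays in a fixed compact set away from $[0,\infty)$, but it is not uniform as $z$ approaches the spectrum. For Gaussian entries, the resolvent estimate of \citet{BBvH} applies to a linearization of $S_n$ and has an error of order $n^{-1}\eta^{-5}$ at distance $\eta$ from the real axis. For identically distributed concentrated columns with a well-conditioned covariance, \citet{Cho} obtained the Kolmogorov rate $n^{-1/70}$.

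More is known under structural assumptions. If $\Sigma_k=I$, $A_n=0$ and the entries have light tails, the rate is $1/n$ up to logarithms; see \citet{Dal} and the references there. Local laws at scales close to $1/n$ hold for sufficiently connected variance profiles \citep{AEK}, and for identically distributed columns on regular parts of the spectrum \citep{FMPW,MM}. They also hold for an arbitrary Hermitian matrix plus a multiple of a Wigner matrix \citep{CEH}. One might therefore expect the rate $1/n$, up to logarithms, throughout the DCM.

Our main result shows that this expectation is false and identifies the correct exponent. Throughout, $C$ denotes a constant that depends only on $c$ and $\mu$ and may change from line to line.

\begin{thm}\label{main}
Let $1\le L\le\sqrt n$.
\begin{itemize}
\item[(i)] Let the $x_{jk}$ be i.i.d.\ with any fixed law satisfying {\rm(a)}. For all $n$ beyond a threshold depending on $c$ and this law, and all $p$ satisfying {\rm(d)}, there is a DCM with $m_k=2p$, diagonal projections $\Sigma_k$, and a diagonal $A_n$ with $\|A_n\|\le L$, such that
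$$\E W_1(F^{S_n},F_n^0)\ge W_1(\E F^{S_n},F_n^0)\ge C^{-1}L^{1/3}n^{-2/3}.$$
\item[(ii)] Every DCM with $\|A_n\|\le L$ satisfies
$$\E W_1(F^{S_n},F_n^0)\le CL^{1/3}n^{-2/3}\log^2n.$$
\end{itemize}
\end{thm}

On bounded intervals the upper bound holds almost surely, with no restriction on $\|A_n\|$. This gives a rate for the theorem of \citet{Yin}.

\begin{thm}\label{as}
For every DCM and every interval $\cI$ of length one,
$$\PP\Big(\int_\cI|F^{S_n}(x)-F_n^0(x)|\,dx>Cn^{-2/3}\log^2n\Big)\le Ce^{-\log^2n}.$$
\end{thm}

Higher moments cannot improve the exponent, by Theorem \ref{main}(i). The next result shows that no moment of order below four is enough to reach it.

\begin{thm}\label{heavy}
Replace {\rm(a)} by the assumption that the $x_{jk}$ are i.i.d.\ with mean zero, variance one, and $u^q\PP(|x_{11}|>u)\to c_q\in(0,\infty)$ as $u\to\infty$, where $2<q<4$. There is $c'>0$ such that, for all large $n$ and all $p$ satisfying {\rm(d)}, some model with $\|A_n\|\le1$ has
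$$W_1(\E F^{S_n},F_n^0)\ge c'n^{-q/(q+2)}.$$
\end{thm}

\begin{remark}
The lower bounds concern $\E F^{S_n}$, so they are caused by a bias of the deterministic equivalent. The exponent $2/3$ also occurs in the concentration bounds of \citet{Mec}, but those are upper bounds on the distance from a spectral distribution to its own mean. Our examples use both singular $\Sigma_k$ and a nonzero $A_n$. We make no claim of optimality for the subclass $A_n=0$, for the factor $\log^2n$, or for the exponent in Theorem \ref{heavy}.
\end{remark}

\begin{remark}
The upper bound uses no stability estimate for \eqref{sys}. We compare both $F^{S_n}$ and $F_n^0$ with the zero distribution of $\E\det(S_n-zI)$, a mixed characteristic polynomial in the sense of \citet{MSS}, and we use their stability-preserving differential operators. Lemma \ref{sub} is a finite analogue of subordination in free probability \citep{Voi,Bia}. Its proof uses characteristics, as in \citet{Pas} and \citet{vSW}. The path in Section \ref{step1} is tuned in the spirit of \citet{BM}, and the Earle--Hamilton theorem is used as in \citet{HRS}.
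\end{remark}

Section 2 constructs the examples and proves the lower bounds. Section 3 proves the upper bounds. The standard facts that we quote are collected in Section 4.

\section{Examples of the model}

\subsection{A block construction}
Let $\zeta$ have mean zero and variance one. Let $4\le d\le\min(p,n)$ and $N=\lfloor\min(p,n)/d\rfloor$. Choose $N$ disjoint groups of $d$ rows and $N$ disjoint groups of $d$ columns. For each $r$, fill the intersection of the $r$th row group and the $r$th column group of $Y_n=(y_1,\dots,y_n)$ with independent copies of $\zeta$. Set all other entries to zero. Each $\Sigma_k$ is then a diagonal projection. Let $A_n$ equal ${\rm diag}(\alpha_1,\dots,\alpha_d)$ on every row group and zero elsewhere. Put
$$\sigma=\sqrt d/n,\qquad \Lambda=\{\alpha_j+d/n:1\le j\le d\}.$$

When the $\alpha_j$ are well separated on the scale $\sigma$, the deterministic equivalent confines the spectrum of a block to within $3\sigma$ of $\Lambda$. The actual eigenvalues follow the diagonal entries, which leave this neighbourhood with a probability bounded away from zero.

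\begin{prop}\label{block}
Let $\tau\ge\sigma$ and $\pi_d=\PP(|\sum_{i=1}^d(|\zeta_i|^2-1)|\ge5n\tau)$, where the $\zeta_i$ are independent copies of $\zeta$. If $\pi_d\ge616\,d\tau/L$, there are $\alpha_1,\dots,\alpha_d\in[0,L]$ for which
$$W_1(\E F^{S_n},F_n^0)\ge\frac{\tau}{2c}\Big(\pi_d-616\,\frac{d\tau}{L}\Big).$$
\end{prop}

\begin{proof}
Let $S={\rm diag}(\alpha_j)+n^{-1}XX^*$ be one block, where $X$ is $d\times d$ with i.i.d.\ entries distributed as $\zeta$. By uniqueness and symmetry, the nonzero $e_{nk}$ in \eqref{sys} have a common value $e$. It is the unique solution in $\mathbb C^+$ of
\begin{equation}\label{blk}
e=\frac{g(\omega)}n,\qquad \omega=z-\frac{d/n}{1+e},\qquad g(\omega)=\sum_{i=1}^d\frac1{\alpha_i-\omega}.
\end{equation}
Let $F_b$ be the distribution with Stieltjes transform $g(\omega)/d$. Then
$$\E F^{S_n}-F_n^0=\frac{Nd}p(\E F^S-F_b),\qquad \frac{Nd}p\ge\frac1{2c}.$$
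We take the $\alpha_j$ independent and uniform on $[0,L]$, and use the $1$-Lipschitz function
$$\phi(x)=\min\{\tau,({\rm dist}(x,\Lambda)-3\tau)_+\}.$$

\emph{The deterministic equivalent.} Call $j$ good if
$$\Big|\sum_{i\ne j}\frac\sigma{\alpha_i-\alpha_j}\Big|\le10^{-2},\qquad\sum_{i\ne j}\frac{\sigma^2}{(\alpha_i-\alpha_j)^2}\le10^{-4}.$$
By Lemma \ref{boole}, the first condition fails with probability at most $200d\sigma/L$. The second fails with probability at most
$$\sum_{i\ne j}\E\min\{1,10^4\sigma^2/(\alpha_i-\alpha_j)^2\}\le400d\sigma/L.$$

Let $j$ be good and $|\omega-\alpha_j|=2\sigma$. Then $|\alpha_i-\omega|\ge0.98|\alpha_i-\alpha_j|$ for $i\ne j$. Hence
$$\sigma|g|\le0.52,\qquad\sigma^2\sum_i|\alpha_i-\omega|^{-2}\le0.26,\qquad|g/n|\le0.52/\sqrt d\le0.26.$$
The function
$$z(\omega)=\omega+\frac{d/n}{1+g/n}=\omega+\frac dn-\frac{\sigma^2g}{1+g/n}$$
therefore satisfies $|z(\omega)-\omega-d/n|<\sigma$. For $\Im\omega>0$ it also satisfies
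$$\Im z(\omega)=\Im\omega\Big(1-\frac{\sigma^2\sum_i|\alpha_i-\omega|^{-2}}{|1+g/n|^2}\Big)>0.$$
Thus the upper semicircle, traversed from left to right, is mapped to a path in $\mathbb C^+$. This path joins two real points $x_-<x_+$, both within $3\sigma$ of $\alpha_j+d/n$. By uniqueness in \eqref{blk}, $m_{F_b}(z(\omega))=g(\omega)/d$ along it.

We have $\Im\int g\,d\omega=\pi$. The integral $\int g\,(dz-d\omega)$ is real, because its integrand has a primitive that is a power series in $g/n$ with real coefficients, and $g$ is real at both endpoints. Hence $\Im\int m_{F_b}\,dz=\pi/d$. On the other hand, this imaginary part is at most $\pi$ times the $F_b$-mass of $[x_-,x_+]$. So that interval has mass at least $1/d$. The intervals of different good indices are disjoint, and $\phi$ vanishes on them. Averaging over $\alpha$ gives
\begin{equation}\label{low1}
\E_\alpha\int\phi\,dF_b\le\tau\cdot600\,d\tau/L.
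\end{equation}

\emph{The random matrix.} Let $s_j=S_{jj}$. Let $S^{(j)}$ be $S$ without row and column $j$, and let $v$ be the $j$th column of $S$ without its diagonal entry. Put $h(x)=v^*(S^{(j)}-x)^{-1}v$. Applying $S-s_j$ to the vector $(1,-(S^{(j)}-s_j)^{-1}v)$ shows that $S$ has an eigenvalue within $|h(s_j)|$ of $s_j$.

Given everything except $\alpha_j$, the function $h$ is fixed and $s_j$ has density at most $1/L$. Since $\E\|v\|^2\le d\sigma^2$, Lemma \ref{boole} gives $\PP(|h(s_j)|>\tau)\le2d\tau/L$. By the same conditioning, with probability at least $1-14d\tau/L$,
$$|s_j-\alpha_i-d/n|\ge5\tau\quad\text{and}\quad|s_j-s_i|>2\tau\qquad\text{for all }i\ne j.$$
Finally, $|s_j-\alpha_j-d/n|\ge5\tau$ has probability $\pi_d$. When all these favourable events occur, $S$ has an eigenvalue within $\tau$ of $s_j$ at which $\phi=\tau$. Different such $j$ give different eigenvalues. Therefore
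\begin{equation}\label{low2}
\E_\alpha\E\int\phi\,dF^S\ge\tau(\pi_d-16d\tau/L).
\end{equation}
Subtract \eqref{low1} from \eqref{low2}, and fix $\alpha$ for which the difference is at least its average.
\end{proof}

\subsection{Proofs of Theorem \ref{main}(i) and Theorem \ref{heavy}}
For Theorem \ref{main}(i), take each nonzero entry of $Y_n$ to be $(x_{2i-1,k}+x_{2i,k})/\sqrt2$. This is allowed with $m_k=2p$. Then
$${\rm Var}|\zeta|^2=\tfrac12{\rm Var}|x_{11}|^2+\tfrac12(1+|\E x_{11}^2|^2)\in[\tfrac12,\infty).$$
Take $\tau=\sigma$. By the central limit theorem, $\pi_d$ exceeds an absolute constant $\pi_0>0$ for large $d$. Choose $d=\lfloor(\delta Ln)^{2/3}\rfloor$ with $\delta=\min(\pi_0/1232,c^{-3/2})$. Since $L\le\sqrt n$, we have $d\le\min(p,n)$. Also $d\tau/L\le\delta$ and $\tau\ge\frac12(\delta L)^{1/3}n^{-2/3}$. Proposition \ref{block} gives the second inequality of the theorem. The first follows from convexity.

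For Theorem \ref{heavy}, take $\zeta=x_{11}$, $L=1$ and $\tau=d^{2/q}/n\ge\sigma$. The variable $d^{-2/q}\sum_{i\le d}(|\zeta_i|^2-1)$ converges in distribution to a nondegenerate stable law of index $q/2$. Hence $\pi_d$ is again bounded below. Choose $d=\lfloor(\delta n)^{q/(q+2)}\rfloor$ with $\delta$ small. Then $d\tau\le\delta$, and $\tau$ is of order $n^{-q/(q+2)}$. \qed

\section{Proof of the upper bounds}

Write $T_k=\Sigma_k/n$, so that $0\le T_k\le I/n$ and $\tr T_k\le c$. Columns with $T_k=0$ affect neither $S_n$ nor $F_n^0$, and we discard them. Every sum over $k$ has at most $n$ terms. For $z=u+i\eta$, put
$$\theta=\frac1{n\eta},\qquad\ell=\log(n+p).$$
The trace norm and the Frobenius norm are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$.

\subsection{Stable polynomials and their gradients}
Let $\HH$ be the set of complex $p\times p$ matrices $D$ for which $H=-\Im D=(D^*-D)/2i$ is positive definite. Put $\|X\|_H=\|H^{-1/2}XH^{-1/2}\|$. Let $\partial_X$ be the derivative in $D$ in the direction $X$, and let $\partial_k=\partial_{T_k}$. If $H\ge\eta I$, then $\|T_k\|_H\le\theta$.

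Call $g$ a Herglotz function if it is holomorphic on $\HH$ and $\Im g\ge0$. Since $D+\xi X\in\HH$ for $|\xi|\,\|X\|_H<1$, Lemma \ref{cara} gives
\begin{equation}\label{SP}
|\partial_X^jg|\le2\,j!\,\|X\|_H^j\Im g\qquad(j\ge1).
\end{equation}

Call a polynomial admissible if it has the form
$$P(D)=\prod_{k\in\mathcal K}(w_k+t_k\partial_k)\det D,\qquad t_k\ge0,\quad\Im w_k\ge0,\quad w_k\ne0.$$
Define its logarithmic gradient $G$ by $\partial_X\log P=\tr XG$. For $P=\det$, this is $D^{-1}$.

\begin{lemma}\label{ward}
An admissible $P$ has no zeros in $\HH$. Moreover, $\Im G$ is positive definite, and
$$G^*HG\le\Im G,\qquad GHG^*\le\Im G,\qquad\Im G\le H^{-1}.$$
\end{lemma}

\begin{proof}
We use induction on $\mathcal K$. The determinant has no zeros in $\HH$. Suppose that $P$ has none. For $X\ge0$, all zeros $\xi_i$ of $\xi\mapsto P(D+\xi X)$ lie in $\mathbb C^+$. Hence $\tr XG=-\sum\xi_i^{-1}$ has nonnegative imaginary part.

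The top homogeneous part of $P$ is a nonzero multiple of $\det$. Therefore
$$\Phi(\zeta)=H^{1/2}G(\Re D-\zeta H)H^{1/2}$$
satisfies $\Im\Phi\ge0$ on $\mathbb C^+$, and $-\zeta\Phi(\zeta)\to I$ at infinity. It follows that $\Phi(\zeta)=\int(x-\zeta)^{-1}\Omega(dx)$ for a positive matrix measure $\Omega$ of total mass $I$. Thus $\Im\Phi(i)=\int(1+x^2)^{-1}\Omega(dx)$ is positive definite and at most $I$. By the Cauchy--Schwarz inequality for $\Omega$, it dominates both $\Phi(i)^*\Phi(i)$ and $\Phi(i)\Phi(i)^*$. This proves the assertions about $G$.

Finally, $(w_k+t_k\partial_k)P=(w_k+t_k\tr T_kG)P$ has no zeros in $\HH$.
\end{proof}

Let $P^{(k)}$ be $P$ without its $k$th factor, and let $G^{(k)}$ be its logarithmic gradient. Write
$$e_k=\tr T_kG,\qquad q_k=\tr T_kG^{(k)},\qquad\rho_k=\frac1{w_k+t_kq_k}=\frac{P^{(k)}}P=\partial_{w_k}\log P.$$
Differentiating $\log P=\log P^{(k)}+\log(w_k+t_kq_k)$ gives
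\begin{equation}\label{cav}
\tr XG=\tr XG^{(k)}+t_k\rho_k\partial_Xq_k.
\end{equation}
Since $t_k|\rho_k|\Im q_k\le1$, the bound \eqref{SP} shows that, for $H\ge\eta I$,
\begin{equation}\label{cav2}
\|G-G^{(k)}\|_1\le2/\eta,\qquad|e_k-q_k|\le2\theta t_k|\rho_k|\Im q_k\le2\theta.
\end{equation}
For every positive definite $H'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|e_k|^2\le\tr(T_kH'^{-1})\tr(T_kG^*H'G).
\end{equation}

Suppose that $t_k=t$ for all $k$ in a set $J$, while the other factors are held fixed. Then $\partial_tP=\sum_{k\in J}\partial_{w_k}\partial_kP$. Also, $P=(w_k+t\partial_k)(\rho_kP)$ for $k\in J$. These two identities can be written as
\begin{equation}\label{heat}
\partial_t\log P=\sum_{k\in J}(\rho_ke_k+\partial_k\rho_k),\qquad1=\rho_k(w_k+te_k)+t\,\partial_k\rho_k.
\end{equation}

We need two ways of summing derivatives over $k$.

\begin{lemma}\label{three}
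Let $P$ be admissible, $\kappa_k\ge0$ and $\sum\kappa_kT_k\le H$. Then
$$\sum_k\kappa_k|\partial_ke_k|\le\frac4n\tr\Im G.$$
\end{lemma}

\begin{proof}
Put $N=\Im G$. By \eqref{SP}, applied to the functions $v^*Gv$, the numerical radius of $N^{-1/2}(\partial_XG)N^{-1/2}$ is at most $2\|X\|_H$. Its norm is therefore at most $4\|X\|_H$. The symmetric bilinear form $\mathcal B(X,Y)=\partial_X\partial_Y\log P$ thus satisfies
$$|\mathcal B(X,Y)|\le4\|X\|_H\|N^{1/2}YN^{1/2}\|_1.$$
Choose unimodular $\phi_k$ with $\phi_k\partial_ke_k=|\partial_ke_k|$, and set
$$f(\zeta)=\sum_k\kappa_k\phi_k\,\mathcal B(H^\zeta T_kH^\zeta,H^{-\zeta}T_kH^{-\zeta}).$$
This function is entire, even, and bounded on vertical strips. For $\Re\zeta=1/2$ we have $\|H^\zeta T_kH^\zeta\|_H\le1/n$ and
$$\|N^{1/2}H^{-\zeta}T_kH^{-\zeta}N^{1/2}\|_1\le\tfrac12\tr N\big(H^{-\zeta}T_kH^{-\bar\zeta}+H^{-\bar\zeta}T_kH^{-\zeta}\big).$$
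Summing with the weights $\kappa_k$ gives $|f(\zeta)|\le4n^{-1}\tr N$ on this line, and by symmetry on $\Re\zeta=-1/2$. The three lines theorem gives the same bound for $f(0)$.
\end{proof}

\begin{lemma}\label{disc}
Let $g$ be a Herglotz function and $H\ge\eta I$. Suppose $0\le\kappa_k\le1/(\theta\ell)$ and $\sum\kappa_kT_k\le H$. With $R=1/(32\theta\ell)$,
$$\sum_k\kappa_k\sup_{|\xi|\le R}|\partial_kg(D+\xi T_k)|\le128\Im g(D).$$
\end{lemma}

\begin{proof}
Put $r=1/(\theta\ell)$. By Taylor expansion in $\xi$, it suffices to prove that
\begin{equation}\label{tay}
\sum_k\kappa_kr^{j-1}|\partial_k^jg|/j!\le2\cdot16^j\Im g\qquad(j\ge1).
\end{equation}
For $j>\ell$, the left side is at most $2n\ell^{-j}\Im g$ by \eqref{SP}, and $n\le16^j$.

Let $j\le\ell$. Take independent Bernoulli variables $\delta_k$ with means $\kappa_k/r$, and independent uniform $j$th roots of unity $\omega_k$. Choose unimodular $\phi_k$ with $\phi_k^j\partial_k^jg=|\partial_k^jg|$. Put $X=r\sum\delta_k\omega_k\phi_kT_k$. All mixed terms of $\partial_X^jg$ have mean zero, so the left side of \eqref{tay} equals $\E\partial_X^jg/j!$.

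Now $\|X\|_H\le W:=\|r\sum\delta_kT_k\|_H$. Lemma \ref{tropp}, applied to the matrices $\ell r\delta_kH^{-1/2}T_kH^{-1/2}$, gives $\E e^{\ell W}\le pe^{(e-1)\ell}\le e^{e\ell}$. By Jensen's inequality, $\E W^j\le\E e^{jW}\le e^{ej}\le16^j$. Thus \eqref{tay} follows from \eqref{SP}.
\end{proof}

\subsection{A bound on the variances of the quadratic forms}
For a set $\mathcal K$ of columns, write $P_{\mathcal K}=\prod_{k\in\mathcal K}(1+\partial_k)\det$. We first improve the inequality $\eta G^*G\le\Im G$ for this polynomial. Put $K=K_0\ell^2$, where $K_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{sub}
Let $P=P_{\mathcal K}$ and $\Im D=-\eta I$, with $\eta>0$. Define
$$J=\{k\in\mathcal K:\Im e_k\ge K\theta\},\qquad\Gamma=\sum_{k\in J}\frac{\Im e_k}{|1+e_k|^2}T_k.$$
Then $G^*\Gamma G\le18\Im G$ and $\sum_{k\in J}|1+e_k|^{-2}\le Cn$.
\end{lemma}

\begin{proof}
Let $G_0$, $a_k$ and $h_k$ be the values of $G$, $\Im e_k$ and $1+e_k$ at the given point. Put $N_0=\Im G_0$ and $\lambda_k=2/|h_k|$. For $k\in J$ we have $\lambda_k\le2/(K\theta)$.

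\emph{A path along which $G$ changes little.} For $0\le s\le1/2$ and $t=1-s$, consider the polynomial $\prod_{k\in J}(w_k+t\partial_k)P_{\mathcal K\setminus J}$. Starting from the given $D$ and from $w_k=1$, solve
$$\frac{dD}{ds}=\sum_{k\in J}\rho_kT_k,\qquad\frac{dw_k}{ds}=e_k.$$
Along this path the polynomial remains admissible and $H\ge\eta I$. Fix a vector $v$. Put $g=v^*Gv$ and $\chi_k=\partial_{w_k}g=\partial_{vv^*}\rho_k$. Differentiating the first identity in \eqref{heat} in the direction $vv^*$ gives
\begin{equation}\label{flow}
\frac{dg}{ds}=-\sum_{k\in J}\partial_k\chi_k.
\end{equation}

Suppose that, up to some time $s\le1/2$,
\begin{equation}\label{boot}
|v^*(G-G_0)v|\le\tfrac14v^*N_0v\qquad\text{for all }v.
\end{equation}
We show that the same bound then holds with $1/8$. Until the end of this argument, $C$ is absolute and independent of $K_0$.

Fix $k\in J$. By \eqref{boot}, $|w_k+te_k-h_k|\le a_k/4$ along the path. Now replace $D$ by $D+\xi T_k$, with $|\xi|\le R$ and $R$ as in Lemma \ref{disc}. By \eqref{SP}, this changes $e_k$ by at most $a_k/8$ and at most doubles $\Im g$. The new point has $H\ge\frac{31}{32}\eta I$, so $|e_k-q_k|\le3\theta\le a_k/8$ there. Thus both $w_k+te_k$ and $w_k+tq_k$ lie within $a_k/2$ of $h_k$. On the disc $|\xi|\le R$ we therefore have
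\begin{equation}\label{rho}
|\rho_k|\le\lambda_k,\qquad|w_k+te_k|^{-1}\le\lambda_k,\qquad-\Im\rho_k\ge\frac{2a_k}{9|h_k|^2}.
\end{equation}
Integrating the last inequality along the path gives
\begin{equation}\label{gain}
H\ge\eta I+\sum_{k\in J}\kappa_kT_k,\qquad\kappa_k=\frac{2sa_k}{9|h_k|^2}\le\frac1{K\theta}.
\end{equation}

\emph{Estimating $\chi_k$.} Let $g^{(k)}=v^*G^{(k)}v$. On the disc, $|\partial_kg^{(k)}|\le3\theta\Im g^{(k)}$. By \eqref{cav}, it follows that $\Im g^{(k)}\le2\Im g$. Since $\chi_k=-t\rho_k^2\partial_kg^{(k)}$, we obtain the preliminary estimate
\begin{equation}\label{crude}
\sup_{|\xi|\le R}|\chi_k|\le C\theta\lambda_k^2\,v^*N_0v.
\end{equation}
To improve it, differentiate the second identity in \eqref{heat} in the direction $vv^*$:
$$(w_k+te_k)\chi_k=-t(\rho_k\partial_kg+\partial_k\chi_k).$$
Let $\Psi_k=\sup_{|\xi|\le R}|\partial_kg|$ and $\mathcal M(r)=\sup_{|\xi|\le r}|\chi_k|$. By \eqref{rho} and Cauchy's estimate,
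$$\mathcal M(r)\le\lambda_k^2\Psi_k+\tfrac13\mathcal M(r+3\lambda_k)\qquad\text{if }r+3\lambda_k\le R.$$
We have $R/(6\lambda_k)\ge K_0\ell/384\ge\ell+1$. Starting from $r=R/2$, we can therefore iterate at least $\ell$ times and then use \eqref{crude}. One more application of Cauchy's estimate gives, at $\xi=0$,
$$|\partial_k\chi_k|\le\frac{C\lambda_k^2}R\Big(\Psi_k+\frac\theta n\,v^*N_0v\Big).$$

Now $\lambda_k^2\le18\kappa_k/(sK\theta)$, and Lemma \ref{disc} applies by \eqref{gain}. Summing over $k$ yields
$$\sum_{k\in J}|\partial_k\chi_k|\le\frac{C\ell}{Ks}\,v^*N_0v.$$
The estimate \eqref{crude} alone bounds the same sum by $Cn\ell K^{-2}v^*N_0v$. Use this second bound for $s\le1/n$ and the first for larger $s$. Integrating \eqref{flow}, we get
$$|v^*(G-G_0)v|\le\frac{C\ell^2}K\,v^*N_0v\le\frac18v^*N_0v$$
when $K_0$ is large. The bound $\|G\|\le1/\eta$ and \eqref{rho} keep the path in a compact set on which the polynomial does not vanish. By continuity, the path and the last estimate extend to $s=1/2$.

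\emph{Conclusion.} At $s=1/2$ we have $H\ge\Gamma/9$ and
$$\tfrac78N_0\le\Im G\le\tfrac98N_0,\qquad\|N_0^{-1/2}(G-G_0)N_0^{-1/2}\|\le\tfrac14.$$
Lemma \ref{ward} gives $G^*HG\le\frac98N_0$ and $N_0\le\frac87H^{-1}$. Hence
$$\|H^{1/2}G_0v\|\le\Big(\sqrt{9/8}+\tfrac14\sqrt{8/7}\Big)\|N_0^{1/2}v\|\le\sqrt2\,\|N_0^{1/2}v\|.$$
This proves $G_0^*\Gamma G_0\le18N_0$.

Apply \eqref{CS} at the original point with $H'=\eta I+\Gamma$. It gives $|h_k-1|^2\le19a_k\tr(T_kH'^{-1})$. Therefore
$$\sum_{k\in J}|1-h_k^{-1}|^2\le19\tr(\Gamma H'^{-1})\le19p,$$
and the second assertion follows.
\end{proof}

The quantity
$$Q_k=|\rho_k|^2\,\|T_k^{1/2}G^{(k)}T_k^{1/2}\|_2^2$$
will bound the relative variance created by revealing column $k$.

\begin{lemma}\label{var}
Let $P=P_{\mathcal K}$ and $\Im D=-\eta I$, with $1/n\le\eta\le1$. Then
$$\sum_{k\in\mathcal K}\min(1,Q_k)\le C\big(\sqrt{\theta\tr\Im G}+\ell^5n\theta^2\big).$$
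\end{lemma}

\begin{proof}
Put $a_k=\Im e_k$ and $r_k=\tr G^*T_kG$. By Lemma \ref{ward}, $r_k\le a_k/\eta$. By \eqref{cav2},
\begin{equation}\label{Q}
Q_k\le|1+q_k|^{-2}(2r_k/n+8\theta^2).
\end{equation}
For $k\in J$ we have $|1+q_k|\ge|1+e_k|/2$. Use $r_k\le\sqrt{a_kr_k/\eta}$, the Cauchy--Schwarz inequality, and both parts of Lemma \ref{sub}:
\begin{align*}
\sum_{k\in J}Q_k&\le\frac C{n\sqrt\eta}\Big(\sum_{k\in J}\frac1{|1+e_k|^2}\Big)^{1/2}\Big(\sum_{k\in J}\frac{a_kr_k}{|1+e_k|^2}\Big)^{1/2}+Cn\theta^2\\
&\le C\big(\sqrt{\theta\tr\Im G}+n\theta^2\big).
\end{align*}

For $k\notin J$, the bound \eqref{Q} gives $Q_k\le CK\theta^2|1+q_k|^{-2}$. Hence
\begin{equation}\label{Q2}
\min(1,Q_k)\le\frac{CK^2\theta^2}{(|1+q_k|+4K\theta)^2}.
\end{equation}
Let $e_{k,j}$ and $J_j$ denote $e_k$ and $J$ at the point $\Re D-i2^j\eta I$, where $\theta$ is replaced by $2^{-j}\theta$. Let $j_*$ be the first index with $2^{j_*}\eta\ge2c$. Then $j_*\le C\ell$ and $|e_{k,j_*}|\le1/2$.

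The function $z\mapsto\tr T_kG(\Re D-zI)$ is the Stieltjes transform of a positive measure. Consequently $|e_{k,j+1}-e_{k,j}|\le\Im e_{k,j}$. Let $j(k)$ be the first $j\le j_*$ with $k\in J_j$, or $j_*$ if there is none. Then
$$|e_{k,j(k)}-q_k|\le2\theta+\sum_{j<j(k)}2^{-j}K\theta\le4K\theta.$$
The right side of \eqref{Q2} is therefore at most $CK^2\theta^2|1+e_{k,j(k)}|^{-2}$. Apply Lemma \ref{sub} at each $j<j_*$, and use $|e_{k,j_*}|\le1/2$ at $j_*$. The sum over $k\notin J$ is then at most $CK^2\ell n\theta^2$.
\end{proof}

\subsection{The proofs of Theorem \ref{main}(ii) and Theorem \ref{as}}
For a distribution $F$ and $z=u+i\eta$, let
$$F_\eta(u)=-\frac1\pi\int\arg(x-z)\,dF(x),\qquad\arg(x-z)\in(-\pi,0).$$
This is the convolution of $F$ with the Cauchy density $\mathcal C_\eta$ of scale $\eta$.

Let $P_{\rm all}$ be $P_{\mathcal K}$ with $\mathcal K$ the set of all columns. The polynomial $z\mapsto P_{\rm all}(A_n-zI)$ has degree $p$, real coefficients, and no zeros in $\mathbb C^+$. Its zeros are therefore real. Let $F^\sharp$ be their distribution. The proof has three steps.

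\subsubsection{Comparison of $F^\sharp$ with $F_n^0$}\label{step1}
For $t\in[0,1]$ and $s=1-t$, let $P=\prod_k(w_k+t\partial_k)\det$. Evaluate it at
$$D=A_n-zI+s\sum_k\beta_kT_k,\qquad w_k=1+s\varepsilon_k.$$
We choose $\Im\beta_k<0$ and $\Im\varepsilon_k>0$ so that
\begin{equation}\label{fix}
\beta_k=\rho_k,\qquad\varepsilon_k=e_k.
\end{equation}

To see that this is possible, consider the disc $\mathcal D=\{\xi:|\xi|^2<(2c/\eta)\Im\xi\}$. By \eqref{CS} and Lemma \ref{ward}, $|e_k|^2\le(c/\eta)\Im e_k$, and the same holds for $q_k$. Thus both lie in $\mathcal D$. For $\xi\in\overline{\mathcal D}$, either $|\xi|\le1/2$ or $\Im\xi\ge\eta/(8c)$. Hence, whenever $\varepsilon_k\in\overline{\mathcal D}$,
\begin{equation}\label{apr}
|\rho_k|=|1+s\varepsilon_k+tq_k|^{-1}\le2+8c/\eta.
\end{equation}
Let $\Omega_0$ be the set on which $\Im\beta_k<0$, $|\beta_k|<3+8c/\eta$ and $\varepsilon_k\in\mathcal D$ for all $k$. By compactness, $\Im e_k\ge2\delta$ on $\overline{\Omega_0}$ for some $\delta>0$. Let $\Omega$ be the part of $\Omega_0$ on which all $\Im\varepsilon_k>\delta$.

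The map $(\beta,\varepsilon)\mapsto(\rho,e)$ sends $\overline\Omega$ into $\Omega$, and every solution of \eqref{fix} lies in $\Omega$. By Lemma \ref{EH}, there is exactly one solution. By the same lemma and the implicit function theorem, it is smooth in $t$ and holomorphic in $z$. At $t=0$, the equations \eqref{fix} are the system \eqref{sys}.

The equations \eqref{fix} make
$$U=\log P-s\sum_k\beta_k\varepsilon_k$$
stationary in $(\beta,\varepsilon)$. Along the solution, \eqref{heat} therefore gives
$$\partial_zU=-\tr G,\qquad\partial_tU=V:=\sum_k\partial_k\rho_k.$$
Here $\tr G=p\,m_{F_n^0}$ at $t=0$ and $\tr G=p\,m_{F^\sharp}$ at $t=1$. Moreover, $\partial_k\rho_k=-t\rho_k^2\partial_kq_k$, so
\begin{equation}\label{easy}
|\partial_k\rho_k|\le2\theta|\rho_k|.
\end{equation}
By \eqref{apr}, $V\to0$ as $\eta\to\infty$. Comparing derivatives in $z$ and limits at $i\infty$, we obtain
\begin{equation}\label{ident}
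\pi p\,\big(F_{n,\eta}^0(u)-F^\sharp_\eta(u)\big)=\Im\int_0^1V\,dt.
\end{equation}

Assume now that $8/n\le\eta\le1$. Put
$$a_k=\Im e_k,\qquad b_k=-\Im\rho_k,\qquad\gamma_k=\frac{|\rho_k|^2}{1+2\theta|\rho_k|}.$$
Then $H=\eta I+s\sum b_kT_k$. By \eqref{cav2}, $a_k\le(1+2\theta|\rho_k|)\Im q_k$. Hence
$$b_k=|\rho_k|^2(sa_k+t\Im q_k)\ge\gamma_ka_k.$$
Using \eqref{CS} with $H'=H$ gives
$$\sum_k\gamma_k|e_k|^2\le\sum_kb_k\tr T_kH^{-1}\le p/s.$$
If $|e_k|\le1/2$, then $|\rho_k|^{-1}=|1+e_k+t(q_k-e_k)|\ge1/4$. Together these imply
\begin{equation}\label{gam}
\sum_k\gamma_k\le16n+4p/s\le Cn/s.
\end{equation}

Next we claim that
\begin{equation}\label{each}
|\partial_k\rho_k|\le3\gamma_k(|\partial_ke_k|+8\theta^2).
\end{equation}
If $\theta|\rho_k|\ge1$, then $|\rho_k|\le3\theta\gamma_k$, and the claim follows from \eqref{easy}. Otherwise $|\rho_k|^2\le3\gamma_k$, and the claim follows from \eqref{cav} and \eqref{SP}, which give
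$$|\partial_ke_k-\partial_kq_k|=|t\rho_k\partial_k^2q_k-t^2\rho_k^2(\partial_kq_k)^2|\le8\theta^2.$$

Since $|\partial_ke_k|\le2\theta a_k$, Lemma \ref{three} with $\kappa_k=sb_k$ and \eqref{gam} yield
$$\sum_k\gamma_k|\partial_ke_k|\le\Big(2\theta\sum_k\gamma_k\Big)^{1/2}\Big(\sum_kb_k|\partial_ke_k|\Big)^{1/2}\le\frac Cs\sqrt{\theta\tr\Im G}.$$
Thus \eqref{each} gives
$$|V|\le\frac Cs\big(\sqrt{\theta\tr\Im G}+n\theta^2\big).$$
For $s\le1/n$ we use instead $|V|\le Cn^2\theta^2$, which follows from \eqref{apr} and \eqref{easy}.

For fixed $t$, the function $z\mapsto\tr G$ is holomorphic, has positive imaginary part, and is bounded by $p/\Im z$. It is therefore the Stieltjes transform of a measure of mass at most $p$. In particular, $\int\tr\Im G\,du\le\pi p$, so that for every interval $\cI$,
\begin{equation}\label{mass}
\int_\cI\sqrt{\theta\tr\Im G}\,du\le C\sqrt{|\cI|/\eta}.
\end{equation}
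Integrating \eqref{ident}, we conclude that
\begin{equation}\label{S1}
p\int_\cI|F^\sharp_\eta-F^0_{n,\eta}|\,du\le C\ell\big(\sqrt{|\cI|/\eta}+|\cI|\,n\theta^2\big).
\end{equation}

\subsubsection{Comparison of $F^{S_n}$ with $F^\sharp$}
Reveal the columns in a uniformly random order, independent of the data and of $z$. When $m$ columns remain, let $\mathcal K_m$ be their index set, and put
$$D_m=A_n+\frac1n\sum_{k\notin\mathcal K_m}y_ky_k^*-zI,\qquad Z_m(z)=P_{\mathcal K_m}(D_m).$$
Each $Z_m$ has degree $p$ and only real zeros. Let $F^{(m)}$ be their distribution. The sequence $F^{(m)}$ starts at $F^\sharp$ and ends at $F^{(0)}=F^{S_n}$. Write $G_m$ for the logarithmic gradient of $P_{\mathcal K_m}$ at $D_m$, so that $\tr G_m=p\,m_{F^{(m)}}$.

The determinant is affine in every rank-one direction. So is every $P_{\mathcal K}$, since constant-coefficient differential operators preserve this property. If column $k$ is revealed next, it follows that
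$$\frac{Z_{m-1}}{Z_m}=\frac{1+\hat q_k}{1+q_k}=:1+\Delta,\qquad\hat q_k=\frac1ny_k^*G_m^{(k)}y_k.$$
Given the past and the index $k$, we have $\E\Delta=0$. By Lemma \ref{quad}, $\E|\Delta|^2\le CQ_k$.

The arguments of $1+\hat q_k$ and $1+q_k$ lie in $[0,\pi)$, are continuous in $z$, and vanish at $i\infty$. Hence, with the principal argument,
$$\delta_m:=\pi p\,\big(F^{(m)}_\eta(u)-F^{(m-1)}_\eta(u)\big)=\arg(1+\Delta).$$
This gives $|\delta_m|\le\pi\min(1,|\Delta|)$ and $|\delta_m-\Im\Delta|\le C|\Delta|^2$. Let $\E_m$ denote expectation given the past. Since the next index is uniform on $\mathcal K_m$,
$$|\E_m\delta_m|+\E_m\delta_m^2\le v_m:=\frac Cm\sum_{k\in\mathcal K_m}\min(1,Q_k).$$
Put $\mathcal V(u)=\sum_mv_m$ and $\Xi(u)=\sum_m(\delta_m-\E_m\delta_m)$. Then
\begin{equation}\label{S2}
\pi p\,|F^{S_n}_\eta-F^\sharp_\eta|\le\mathcal V+|\Xi|,\qquad\E\Xi^2\le\E\mathcal V.
\end{equation}

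The bound \eqref{mass} also holds for each $G_m$, and $\tr\Im G_m\le p/\eta$. By Lemma \ref{var}, for $1/n\le\eta\le1$ and every realization,
\begin{equation}\label{S3}
\int_\cI\mathcal V\,du\le C\big(\ell\sqrt{|\cI|/\eta}+|\cI|\,\ell^6n\theta^2\big),\qquad\mathcal V\le C(\ell/\eta+\ell^6n\theta^2).
\end{equation}

\subsubsection{Completion of the proofs}
The function
$$2\mathcal C_\eta(x)-\mathcal C_{2\eta}(x)=\frac{6\eta^3}{\pi(x^2+\eta^2)(x^2+4\eta^2)}$$
is a probability density with first absolute moment $(2\eta/\pi)\log4\le\eta$. Convolution with it changes a distribution function by at most $\eta$ in $L^1$. For any two distributions, therefore,
\begin{equation}\label{sm}
\int_\cI|F-F'|\le2\eta+2\int_\cI|F_\eta-F'_\eta|+\int_\cI|F_{2\eta}-F'_{2\eta}|.
\end{equation}

Take $\eta=L^{1/3}n^{-2/3}\ell^2$ and $|\cI|\le CL$. We may assume that $n$ is large, so that $8/n\le\eta\le1/2$; bounded $n$ is covered by enlarging $C$. The right side of \eqref{S1} and the first bound in \eqref{S3} are then at most $Cn\eta$. Since $L\le\sqrt n$ implies $L\le n\eta$, we also have
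$$\E\int_\cI|\Xi|\le\Big(|\cI|\,\E\int_\cI\mathcal V\Big)^{1/2}\le Cn\eta.$$
The same estimates hold at height $2\eta$. Thus \eqref{S2} and \eqref{sm} give
\begin{equation}\label{loc}
\E\int_\cI|F^{S_n}-F_n^0|\le C\eta.
\end{equation}
So far no bound on $\|A_n\|$ has been used.

For Theorem \ref{as}, take $L=1$ and $|\cI|=1$. By \eqref{S3}, $\mathcal V\le Cn^{2/3}$ for every realization. The increments of $\Xi$ are bounded by $2\pi$, and $e^x\le1+x+x^2$ for $|x|\le1$. It follows that $\E\exp(n^{-1/3}|\Xi(u)|)\le C$. Jensen's inequality in $u$ and Markov's inequality now give
$$\PP\Big(\int_\cI|\Xi|>n^{1/3}\ell^2\Big)\le Ce^{-\ell^2}.$$
The same holds at height $2\eta$. Outside these two events, \eqref{S1}--\eqref{sm} bound $\int_\cI|F^{S_n}-F_n^0|$ by $C\eta$. This proves Theorem \ref{as}.

For Theorem \ref{main}(ii), it remains to control the tails. Let $\|A_n\|\le L$ and $b=L+2+8c$. If $z\in\mathbb C^+$, $|z|\ge b$ and all $|e_{nk}|\le1/2$, then \eqref{sys} gives $\|M\|\le1/(8c)$, and hence $|e_{nk}|\le1/8$. By continuity from $i\infty$, these bounds hold throughout $\{z\in\mathbb C^+:|z|\ge b\}$. In this region, the identity
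$$\Im M=M^*\Big(\Im z\,I+\sum_k\frac{\Im e_{nk}}{|1+e_{nk}|^2}T_k\Big)M$$
gives $\|\Im M\|\le(\Im z+4c\|\Im M\|)/(64c^2)$, and so $\|\Im M\|\le\Im z$. Thus $F_n^0$ is supported in $[-b,b]$.

Expanding $M$ at infinity shows that $F_n^0$ has mean $p^{-1}\tr(A_n+\sum T_k)$. This is also the mean of $\E F^{S_n}$. On $(b,\infty)$ we have $F_n^0=1\ge F^{S_n}$, and on $(-\infty,-b)$ both functions vanish. Equality of the means gives
$$\E\int_b^\infty|F^{S_n}-F_n^0|=\E\int_{-b}^b(F^{S_n}-F_n^0).$$
Consequently,
$$\E W_1(F^{S_n},F_n^0)\le2\,\E\int_{-b}^b|F^{S_n}-F_n^0|,$$
and \eqref{loc} completes the proof. \qed

\section{Lemmas}

\begin{lemma}[Boole's identity]\label{boole}
For real $\lambda_i$, weights $w_i\ge0$ and $u>0$, the set of real $x$ with $|\sum_iw_i/(\lambda_i-x)|>u$ has Lebesgue measure $2\sum_iw_i/u$.
\end{lemma}

\begin{lemma}[Carath\'eodory's inequality]\label{cara}
If $f(\xi)=\sum_{j\ge0}f_j\xi^j$ has nonnegative imaginary part on $|\xi|<r$, then $|f_j|\le2r^{-j}\Im f_0$ for $j\ge1$.
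\end{lemma}

\begin{lemma}[\citealp{EH}]\label{EH}
A holomorphic map from a bounded domain in $\mathbb C^N$ into a compact subset of that domain has a unique fixed point. Its iterates converge locally uniformly to this point. In particular, its derivative there has spectral radius less than one.
\end{lemma}

\begin{lemma}[Lemmas 3.4 and 5.8 of \citealp{Tro}]\label{tropp}
If the $X_k$ are independent random Hermitian matrices with $0\le X_k\le I$, then
$$\E\tr\exp\Big(\sum_kX_k\Big)\le\tr\exp\Big((e-1)\sum_k\E X_k\Big).$$
\end{lemma}

\begin{lemma}[see Lemma B.26 of \citealp{BS}]\label{quad}
If the entries of $x$ satisfy Definition \ref{def}{\rm(a)} and $M$ is a nonrandom matrix, then $\E|x^*Mx-\tr M|^2\le C\|M\|_2^2$, where $C$ depends only on $\mu$.
\end{lemma}

\end{document}
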